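# ON THE OPTIMAL CONVERGENCE RATE OF TWO-STAGE ITERATIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage process solves $Af=b$ with the help of a matrix $M$ whose equations are themselves solved iteratively. Suppose that the numerical range of $M^{-1}A$ lies in a compact convex subset of the right half-plane with convergence factor $\rho$. Suppose that, in the same inner product, the inner iteration either is a linear splitting satisfying a similar condition with factor $\mu$, or is any contraction, possibly nonlinear, with factor $\mu$. Put $r(p)=(\rho+\mu^p)/(1+\rho\mu^p)$. For every $p\ge1$ we construct a process with $p$ inner steps per outer step whose relative error in the energy norm after $n$ outer steps is at most $2r(p)^n$. Conversely, no deterministic process formed by linear combinations can guarantee less than $r(p_1)\cdots r(p_n)$, even if it chooses the numbers $p_k$ of inner steps adaptively. A constant $p_k$ therefore minimizes the worst-case work up to an additive constant. We also find the best worst-case convergence factor for two coupled symmetric positive definite blocks solved alternately to fixed relative accuracy, extending Young's formula for optimal overrelaxation.

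## 1. Introduction

Many methods for the linear system

$$Af=b \tag{1}$$

start from an outer iteration such as

$$Mf^{k+1}=(M-A)f^k+b \tag{2}$$

and replace the $k$th solution with $M$ by $p_k$ steps of an inner iteration. Nichols [14] proved that if both iterations converge, so does their combination once the $p_k$ are large enough. If the outer iteration contracts by $\rho$ and each inner solve by $\delta$, her bound for the convergence factor is $\rho+\delta(1+\rho)$. She optimized this bound over constant $p_k$ and left two problems open. One is the optimal choice of variable $p_k$. The other is an accurate analysis of coupled equations when the inner or outer iteration is successive overrelaxation (SOR).

Behind both problems lies a more basic question. Given the rates of the two stages, how fast can *any* combination of them converge? In this paper we answer it in the worst case, for deterministic processes formed by linear combinations, under the numerical range or contraction hypotheses of § 2. If the stages have factors $\rho$ and $\mu$, the best factor with $p$ inner steps is

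$$r(p)=\frac{\rho+\mu^p}{1+\rho\mu^p},\qquad\text{that is,}\qquad \operatorname{artanh}r(p)=\operatorname{artanh}\rho+\operatorname{artanh}\mu^p. \tag{3}$$

No symmetry or commutativity is assumed, there is no threshold for $p$, and the upper and lower error bounds differ by a factor of two at every step. The lower bound also covers adaptive choices of $p_k$, and so determines the optimal schedule. For two coupled positive definite blocks we obtain the best factor among all processes that alternate between the blocks, a class which includes inexact block SOR.

Earlier work on two-stage methods mostly analyzes a given outer iteration. Convergence of (2) for all $p_k$ is known under sign conditions on the splittings [5]. Golub and Overton [8] bounded the error of the inexact Chebyshev method. For that method Giladi, Golub and Keller [7] found a constant tolerance optimal among slowly varying ones; see [13] for proximal methods. Analyses which retain the square root of the condition number for inexact Chebyshev or Lanczos iterations use tolerances that shrink as the condition number grows; see [2]. Sharp bounds are known for flexible conjugate gradients [10] and flexible GMRES [9] when the inner accuracy is measured against $A$ itself.

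For symmetric problems, Vasin and Gasnikov [16] showed that a fixed relative error in the gradient destroys the square root. On the other hand, work on compressed gradient methods [6], [15] shows that acceleration can be retained, in order of magnitude, when the errors are observed and fed back. Our process uses such feedback through products with $M$. What is new here is the exact factor, its validity for arbitrary convex numerical ranges at both stages, and the lower bound for all schedules.

Our starting point is the theory of Faber polynomials for exact solves [1], [4]. Positivity on the unit circle is a standard tool of control theory, applied to iterative methods in [12]. The weight (14) below was suggested by Lempert's theory of extremal discs [11], although no result from that theory is needed.

## 2. Definitions

Matrices are real and arithmetic is exact. We fix an inner product $(\cdot,\cdot)$ with norm $\|\cdot\|$, extend it to complex vectors, and write $W(X)=\{(Xy,y):\|y\|=1\}$ for the numerical range.

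A *region* is a compact convex set $K\subset\{\operatorname{Re}z>0\}$ which is symmetric about the real axis and has more than one point. Let $\lambda$ map the unit disc conformally onto the exterior of $K$, with $\lambda(0)=\infty$ and with its zero at a positive number $\rho(K)$. By uniqueness $\lambda$ has real coefficients. The number $\rho(K)$ is the classical optimal convergence factor of polynomial iteration on $K$. The disc $|z-1|\le\rho$ has $\lambda=1-\rho/\zeta$ and $\rho(K)=\rho$. An interval whose endpoints have ratio $\kappa$ has $\rho(K)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

The outer hypothesis is

$$W(X)\subset K,\qquad X=M^{-1}A,\qquad \rho=\rho(K). \tag{4}$$

Errors are measured in the energy norm $|y|=(Xy,y)^{1/2}$. If $M$ is symmetric positive definite and defines the inner product, then $|y|^2=y^TAy$.

An *inner step* produces from a vector $d$ an approximation $z$ to $M^{-1}d$. We assume one of the following conditions.

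(i) $z=F^{-1}d$, where $W(M^{-1}F)$ lies in a region $K_1$. We put $\mu=\rho(K_1)$.

(ii) $z$ is any vector with $\|z-M^{-1}d\|\le\mu\|M^{-1}d\|$, where $0<\mu<1$.

In (ii) the rule may be nonlinear and may change from step to step. An example is an SOR sweep with $0<\omega<2$ for a symmetric positive definite $M$, in the norm defined by $M$. We shall use the identity

$$\|(1-\delta^2)u-z\|^2-\delta^2\|z\|^2=(1-\delta^2)\big(\|u-z\|^2-\delta^2\|u\|^2\big). \tag{5}$$

A *two-stage process* maintains a space $\mathcal P$ of approximations, initially $\{0\}$, and a space $\mathcal D$ of right-hand sides, initially $\operatorname{span}\{b\}$.

- In an inner step it chooses $d\in\mathcal D$, obtains $z$, and adjoins $z$ to $\mathcal P$ and $Mz$ to $\mathcal D$.
- In an outer step it multiplies one or more vectors of $\mathcal P$ by $A$ and adjoins the products to $\mathcal D$.

The $k$th outer step is preceded by $p_k\ge1$ inner steps, and after the last outer step the process returns some $g\in\mathcal P$. We call $(p_1,\dots,p_n)$ the *schedule*. All choices, including the schedule, may be arbitrary deterministic functions of $M$, $F$, $b$, the inner product and the results so far.

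This class contains the processes of [14], the inexact Chebyshev method and the flexible Krylov methods, with any deterministic inner stopping test. A nonzero initial approximation is handled by replacing $b$ with its residual.

## 3. Convergence

We first show that the factor (3) can be attained.

**THEOREM 1.** *Assume (4) and either (i) or (ii). Let $p\ge1$ and $r=r(p)$. There is a two-stage process with $p_k=p$, using one product with $A$ per outer step, whose iterates satisfy*

$$|g^n-f|\le2r^n|f|,\qquad n\ge1. \tag{6}$$

*Its coefficients depend only on $K$, $p$, and $K_1$ or $\mu$. If $K$ is an interval, $2r^n$ may be replaced by $2r^n/(1+r^{2n})$.*

We identify a sequence of vectors $x_k$ with the function $x(w)=\sum_{k\ge0}x_kw^k$, and call $x$ *regular* if it is analytic on a neighborhood of the closed unit disc. For $y$ analytic in the open disc and $x$ regular, put

$$[y,x]=\operatorname{Re}\sum_k(y_k,x_k).$$

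This is continuous in $y$ under locally uniform convergence. For regular $y$ it equals $\int\operatorname{Re}(y,x)$, where $\int$ denotes the mean over the unit circle.

A matrix function $Y$ analytic in the disc is *accretive* if $\operatorname{Re}(Y(w)y,y)\ge0$ for all $w$ and $y$. This holds if and only if $[Yx,x]\ge0$ for all regular $x$. For one direction, replace $Y(w)$ by $Y(\theta w)$ and let $\theta\uparrow1$. For the other, take $x=y/(1-\bar w_0w)$.

The proof uses three lemmas. The first is the positivity underlying the Faber estimates in [1].

**LEMMA 1.** *If $W(X)\subset K$, then*

$$Q(\zeta)=\frac{X-\lambda(\zeta)I}{\zeta\lambda'(\zeta)} \tag{7}$$

*is analytic in the disc, and $\operatorname{Re}(Q(\zeta)y,y)>0$ for $y\ne0$. Moreover $Q(0)=I$ and $Q(\rho)=cX$, where $c=1/(\rho\lambda'(\rho))>0$.*

*Proof.* Analyticity and the two values are immediate. For $z\in K$, convexity shows that the univalent function $\phi=1/(\lambda-z)$ has an image starlike about $\phi(0)=0$. Such a function satisfies $\operatorname{Re}(\zeta\phi'/\phi)>0$ [3, Theorem 2.10]. Taking reciprocals gives $\operatorname{Re}\{(z-\lambda)/(\zeta\lambda')\}>0$. Now let $z=(Xy,y)$ with $\|y\|=1$. The case $\zeta=\rho$ shows that the real number $c$ is positive. ∎

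From now on $\delta=\mu^p$ and

$$\zeta=\zeta(w)=\frac{w-\delta}{1-\delta w},\qquad\text{so that}\qquad\zeta(\delta)=0,\quad\zeta(r)=\rho. \tag{8}$$

**LEMMA 2.** *Assume (i) or (ii). There is a procedure which receives $Mu_0,Mu_1,\dots$ in turn, and answers $Mu_k$ with a vector $v_k\in\mathcal P$ after $p$ inner steps, with the following property. For every $n$ and every regular $v$ whose first $n$ coefficients are $v_0,\dots,v_{n-1}$, there is a function $\tau$ analytic in the disc such that*

$$\delta\tau_k=(1-\delta^2)u_k-v_k\quad(k<n),\qquad[\zeta\tau,v]\le[v,v]. \tag{9}$$

*Proof.* Under (ii), apply $p$ inner steps to successive residuals to get $\|u_k-v_k\|\le\delta\|u_k\|$. Define $\tau_k$ by (9) for $k<n$, and let $\tau_k=0$ otherwise. By (5), $\|\tau_k\|\le\|v_k\|$. Since $|\zeta|=1$ on the circle, the Cauchy–Schwarz inequality gives (9).

Under (i), let $Q_1$ be the function (7) for $M^{-1}F$ and $K_1$, and put $S(s)=Q_1\big((\mu-s)/(1-\mu s)\big)$. Then $S^{-1}$ is analytic and accretive, and $S(\mu)=I$. Also $S=q_0I+q_1M^{-1}F$, where the scalar functions $q_0,q_1$ have real coefficients, $q_0(0)=0$ and $q_1(0)\ne0$.

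Let $\psi(s)=\sum_{i=0}^{p-1}\mu^is^i$. Define formal series $h$, $z$, $v$ by

$$\delta(1-\delta w)h=(1-\delta^2)\big(wv-(w-\delta)u\big), \tag{10}$$

$$S(s)z(s)=\psi(s)h(s^p),\qquad v_k=\frac1{\psi(\mu)}\sum_{i=0}^{p-1}\mu^iz_{pk+i}. \tag{11}$$

Equation (10) gives $Mh_k$ from $Mu_k$ and earlier data. For $j=pk,\dots,pk+p-1$, the coefficient of $s^j$ in (11) gives $Fz_j$ as a combination of $Mh_k$ and the known vectors $Mz_i$, $Fz_i$ with $i<j$. Thus $v_k$ costs $p$ inner steps.

Equations (11) say that $v=Yh$, where

$$Y(s^p)=\frac1{p\,\psi(\mu)}\sum_{\epsilon^p=1}\psi(\epsilon s)\,\psi\big(1/(\epsilon s)\big)\,S(\epsilon s)^{-1}.$$

The sum retains only powers of $s$ divisible by $p$. None of these is negative, so $Y$ is analytic in the disc. Since $\psi(1/(\epsilon\mu))$ equals $p$ for $\epsilon=1$ and zero otherwise, $Y(\delta)=I$.

For any regular $h$, the function $H(s)=\psi(s)h(s^p)$ satisfies $\psi(\mu)[Yh,h]=[S^{-1}H,H]\ge0$. Hence $Y$ is accretive. For $y\ne0$ the nonnegative harmonic function $\operatorname{Re}(Yy,y)$ is positive at $\delta$, and therefore everywhere. It follows that $Y^{-1}$ is analytic and accretive.

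Now let $v$ be as in the statement, and put $\tau=(v-Y^{-1}v)/\zeta$. This is analytic because $Y(\delta)=I$, and

$$[\zeta\tau,v]=[v,v]-[Y^{-1}v,v]\le[v,v].$$

The first $n$ coefficients of $Y^{-1}v$ are $h_0,\dots,h_{n-1}$, and (10) can be written $\delta(v-h)=\zeta\big((1-\delta^2)u-v\big)$. As $\zeta(0)\ne0$, the first part of (9) follows. ∎

The third lemma converts positivity into an error bound.

**LEMMA 3.** *Let $0<r<1$, and let $G$ be a real matrix with $|y|_G^2:=(Gy,y)>0$ for real $y\ne0$. Let $f,x_0,\dots,x_{n-1}$ be real vectors. Suppose that for every regular $x$ with real coefficients beginning with $x_0,\dots,x_{n-1}$ there is a function $E$ analytic in the disc such that*

$$E_k=(1-r^2)r^kGf\quad(k<n),\qquad E(r)=Gx(r),\qquad[E,x]\ge0. \tag{12}$$

*Then*

$$g^n=(1+r^{2n})^{-1}\sum_{k<n}r^kx_k \tag{13}$$

*satisfies $|g^n-f|_G\le2r^n|f|_G$. If $G$ is self-adjoint, $2r^n$ may be replaced by $2r^n/(1+r^{2n})$.*

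*Proof.* Put $R=r^n$ and write $\sum_{k<n}r^kx_k=(1+R^2)f+Rd$, so that $g^n-f=Rd/(1+R^2)$. For a real vector $y$, take $x_k=(1-r^2)r^{k-n}y$ when $k\ge n$. Then $x(r)=(1+R^2)f+R(d+y)$, and the first two conditions in (12) give

$$\sum_{k\ge n}r^{k-n}E_k=G(2Rf+d+y).$$

The third condition, divided by $1-r^2$, becomes

$$(1+R^2)|f|_G^2+R(Gf,d)+\big(G(2Rf+d+y),y\big)\ge0.$$

The choice $y=-d/2$ gives $|d|_G^2\le4(1+R^2)|f|_G^2$. If $G$ is self-adjoint, the choice $y=-d/2-Rf$ gives $|d|_G\le2|f|_G$. Both assertions follow. ∎

*Proof of Theorem 1.* The two stages are joined by the weight

$$\gamma(w)=\frac{(r-\delta)(1-r\delta)\,w}{r(1-\delta w)(w-\delta)}. \tag{14}$$

We have $\gamma(0)=0$ and $\gamma(r)=1$, and on the unit circle

$$\gamma=\frac{(r-\delta)(1-r\delta)}{r|1-\delta w|^2}=1-\frac\delta r\,\frac{|1-rw|^2}{|1-\delta w|^2}>0.$$

For $v$ and $\tau$ as in Lemma 2, put

$$x=\frac{1-\delta w}{1-rw}\,v,\qquad t=\frac{1-w/r}{1-\delta w}\,\delta\tau. \tag{15}$$

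On the circle the conjugate of $(1-rw)/(1-\delta w)$ is $(w-r)/(w-\delta)$. Hence $[t,x]=-(\delta/r)[\zeta\tau,v]$, first for regular $\tau$ and then in general by continuity. From (9) we obtain

$$[x+t,x]\ge\int\gamma\|x\|^2,\qquad t(r)=0. \tag{16}$$

So far we have used only $\delta<r<1$.

Next put

$$L(w)=\gamma(w)\big(Q(\zeta(w))-I\big),\qquad E=x+t+Lx. \tag{17}$$

The pole of $\gamma$ at $\delta$ cancels because $Q(0)=I$. Thus $L$ is analytic in the disc, $L(0)=0$ and $L(r)=cX-I$. Replacing $Q(\zeta)$ by $Q(\theta\zeta)$, integrating over the circle and letting $\theta\uparrow1$, we find from Lemma 1 that $[Lx,x]\ge-\int\gamma\|x\|^2$. Together with (16), this gives

$$[E,x]\ge0,\qquad E(r)=cXx(r).$$

We now define the process. At stage $k=0,1,\dots$ choose $u_k$ so that

$$E_k=(1-r^2)r^kcM^{-1}b,$$

where $\delta\tau_j=(1-\delta^2)u_j-v_j$ for $j\le k$. This is an explicit rule. Indeed, the terms of index $k$ in $E_k$ are $x_k+(1-\delta^2)u_k-v_k$, and $x_k-v_k=rx_{k-1}-\delta v_{k-1}$. The coefficients of $L$ are real combinations of $I$ and $X$. Hence $Mu_k$ is a known combination of $b$ and the vectors $Mu_j$, $Mv_j$, $Mx_j$, $Ax_j$ with $j<k$.

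We obtain $v_k$ from Lemma 2, form $x_k$, and compute $Ax_k$ in an outer step. The iterate is (13).

Every regular continuation of $x_0,\dots,x_{n-1}$ corresponds through (15) to a regular continuation of $v_0,\dots,v_{n-1}$. Therefore (12) holds with $G=cX$, and Lemma 3 gives (6). If $K$ is an interval, then $X$ is self-adjoint and the sharper bound applies. ∎

We next show that no process does better, whatever its schedule.

**THEOREM 2.** *Fix $K$, and fix $K_1$ in (i) or $\mu$ in (ii). Consider any two-stage process which takes at most $m$ inner steps on every problem of this class. There is a problem in the class, of order at most $m+4$, on which its result satisfies*

$$|g-f|\ge r(p_1)\cdots r(p_n)\,|f|>0, \tag{18}$$

*where $(p_1,\dots,p_n)$ is the schedule which the process follows on that problem.*

*Proof.* Let $L^2$ be the real Hilbert space of square integrable functions on the circle with real Fourier coefficients, and let $H^2$ be its Hardy subspace. In this proof $\zeta$ is the independent variable. The function $\zeta\lambda$ is bounded and analytic, and the boundary values of $\lambda$ lie in $K$. By convexity, every compression of multiplication by $\lambda$ to a finite-dimensional subspace has numerical range in $K$.

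*Some subspaces.* For nonzero $\xi_1,\dots,\xi_n\in(-1,1)$, put

$$B_k=\prod_{j\le k}\operatorname{sgn}(\xi_j)\frac{\xi_j-\zeta}{1-\xi_j\zeta},\qquad e_k=\frac1{B_k},\qquad\mathcal U_k=e_kH^2,\qquad\mathcal Z_k=\zeta e_kH^2.$$

These have the following properties.

(a) $(e_j,e_k)=|\xi_{j+1}\cdots\xi_k|$ for $j\le k$. The $e_j$ are independent, and $\mathcal U_k$ is the orthogonal sum of $\operatorname{span}\{e_0,\dots,e_k\}$ and $\zeta H^2$.

(b) $\mathcal Z_k$ consists of the elements of $\mathcal U_n$ orthogonal to $e_k,\dots,e_n$.

(c) $\lambda\mathcal Z_k\subset\mathcal U_k$. If $\lambda(\xi_k)=0$, then $\lambda\mathcal Z_k\subset\mathcal U_{k-1}$.

Indeed, $(e_jh,e_k)=h(0)B_k(0)/B_j(0)$ for $h\in H^2$ and $j\le k$. Both $\mathcal U_{k-1}$ and $\mathcal Z_k$ have codimension one in $\mathcal U_k$, and neither contains $e_k$. Counting dimensions gives (a) and (b). Property (c) holds because $\zeta\lambda$ is bounded and analytic.

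*The inner iteration.* Apply this construction to the map $\lambda_1$ of $K_1$, with $m$ points all equal to $\mu$. In case (ii) take for $K_1$ the disc with $\lambda_1=(1-\mu/\zeta)/(1-\mu^2)$. Call the resulting functions $e'_j$, and put

$$U_j=\operatorname{span}\{e'_0,\dots,e'_j\},\qquad Z_j=\{z\in U_m:z\perp e'_j,\dots,e'_m\}.$$

By (a) and (b), $Z_j\subset U_j$ and $\dim Z_j=j$. The compression $F_0$ of $\lambda_1$ to $U_m$ is nonsingular, and by (a) and (c) it maps $Z_{j+1}$ into $U_j$. The dimensions agree, so

$$F_0^{-1}U_j=Z_{j+1},\qquad j<m. \tag{19}$$

*The right-hand side.* Let $\Omega$ be the Szegő function of the weight $\operatorname{Re}\lambda$. Thus $\Omega$ and $1/\Omega$ are bounded and analytic with real coefficients, and $|\Omega|^2=\operatorname{Re}\lambda$ almost everywhere on the circle. Put

$$\varphi=\frac{\zeta}{(\rho-\zeta)\Omega}.$$

Then $\lambda\varphi\in H^2$, because $\lambda(\rho)=0$. Let $\mathcal W$ be the span of the orthogonal projections of $\varphi$ and $\lambda\varphi$ on $\zeta H^2$.

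The problem is posed on the orthogonal sum $\mathcal H=U_m\oplus\mathcal W\oplus\mathbb R$, of dimension at most $m+4$. Take $M=I$ and $F=F_0\oplus\alpha_1I$, with real $\alpha_1\in K_1$. Then (i) holds. In case (ii) we have $\|(1-\mu^2)F-I\|\le\mu$, so the step $z=F^{-1}d$ satisfies (ii) by (5). With $b_0=(\lambda\varphi)(0)$, let

$$b=b_0e'_0+(\lambda\varphi-b_0)\in U_0\oplus\mathcal W.$$

None of these data depends on the schedule.

*The matrix $A$.* Consider a schedule with partial sums $j_k=p_1+\dots+p_k\le m$. Apply (a)–(c) to $\lambda$ with $\xi_k=-\mu^{p_k}$. The function $\varphi$ is not in $\mathcal U_n$, because of its pole at $\rho$. Let $\varphi'$ be its normalized component orthogonal to $\mathcal U_n$, and put

$$\mathcal V_k=\operatorname{span}\{e_0,\dots,e_k\}\oplus\mathcal W,\qquad\mathcal V=\mathcal V_n\oplus\operatorname{span}\{\varphi'\}.$$

The space $\mathcal V$ contains $\varphi$ and $\lambda\varphi$. The orthogonal projection $P$ on $\mathcal V$ coincides on $\mathcal U_k$ with the projection on $\mathcal V_k$.

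By (a), the $e_k$ and the $e'_{j_k}$ have the same Gram matrix. Hence there is an isometry $V:\mathcal V\to\mathcal H$ which sends $e_k$ to $e'_{j_k}$, fixes $\mathcal W$, and sends $\varphi'$ to $1\in\mathbb R$. With real $\alpha\in K$, define

$$A=VP\lambda V^*+\alpha(I-VV^*). \tag{20}$$

Then $W(A)\subset K$, and $f=V\varphi$ solves $Af=b$.

Let $x\in Z_{j_k}\oplus\mathcal W$. The function $V^*x$ is orthogonal to $\varphi'$ and to $e_k,\dots,e_n$. By (b) it lies in $\mathcal Z_k$, and hence in $\mathcal V_k$. By (c), $P\lambda V^*x$ is the projection of $\lambda V^*x$ on $\mathcal V_k$. It follows that $Ax\in U_{j_k}\oplus\mathcal W$. It also follows that $Ax$ is determined by the restriction of $V$ to $\mathcal V_k$, and so by $p_1,\dots,p_k$ alone.

*The error.* Run the process, answering each outer step with the matrix (20) of the schedule followed so far. By (19) and the preceding paragraph, after $j$ inner steps we have

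$$\mathcal P\subset Z_j\oplus\mathcal W,\qquad\mathcal D\subset U_j\oplus\mathcal W,$$

and all previous answers agree with the current matrix. The process therefore stops within $m$ inner steps. The run is exactly its run on the matrix (20) of the final schedule, and $V^*g\in\mathcal Z_n$.

Consequently the function

$$h=\frac{(\rho-\zeta)\,\Omega B_n}{\zeta(1-\rho\zeta)}\,(\varphi-V^*g)$$

belongs to $H^2$, and $h(\rho)=B_n(\rho)/(1-\rho^2)$. By (20) and the Cauchy–Schwarz inequality,

$$|f-g|^2\ge\|\Omega(\varphi-V^*g)\|^2=\|h\|^2\ge(1-\rho^2)h(\rho)^2=\frac{B_n(\rho)^2}{1-\rho^2}.$$

Finally $|f|^2=\|\Omega\varphi\|^2=1/(1-\rho^2)$ and $B_n(\rho)=r(p_1)\cdots r(p_n)$. ∎

## 4. Examples and applications

Under (ii), the proof of Theorem 1 uses only that each complete inner solve reduces its error by the factor $\delta$. The process then has a simple form. Put $y=v/(1-rw)$, $D=u+rwy$ and $\nu=(1-r\delta)^2/(1-\delta^2)$. Substitution in (17) gives the formal identity

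$$\frac{1-\delta w}{1-\delta^2}E=\Big(1-\frac wr\Big)D+\nu\,\frac wr\Big(I+\rho\,\frac{Q(\zeta)-I}{\zeta}\Big)y. \tag{21}$$

Write $\Delta_k=(1-r\delta)r^ky_k$ and $d_k=(1-r\delta)r^kMD_k$. Starting from $s_0=\Delta_{-1}=0$, we obtain $\Delta_k$ by applying the inner solver to $M\Delta=d_k$ *with initial guess $r^2\Delta_{k-1}$*. Then

$$s_{k+1}=s_k+\Delta_k,\qquad g^n=\frac{s_n-r\delta s_{n-1}}{(1-r\delta)(1+r^{2n})}. \tag{22}$$

It remains to read off $d_k$ from (21). We do so for two regions, writing $b^{(k)}=(1-\rho r^{2k+1})b$.

**A contractive outer iteration.** Suppose that $C=I-M^{-1}A$ has norm, or merely numerical radius, at most $\rho<1$. Then $Q=I-\zeta C/\rho$, and

$$d_k=\nu\,(b^{(k)}-As_k). \tag{23}$$

The optimal process is essentially (2) with a damped residual and an extrapolated initial guess. It converges for every $\delta<1$. By contrast, the unmodified process can diverge when $\delta>(1-\rho)/(1+\rho)$, as is seen by taking $C=-\rho I$ and the inner error operator $-\delta I$.

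**Symmetric positive definite matrices.** Suppose that $a_1M\le A\le a_2M$ with $0<a_1<a_2$, and use the inner product defined by $M$. Put $\kappa=a_2/a_1$ and $\chi=(1+\delta)/(1-\delta)$. Here

$$\frac{Q(\zeta)-I}{\zeta}=\frac2{a_2-a_1}\Big(\frac{X-a_1I}{1-\zeta}+\frac{X-a_2I}{1+\zeta}\Big).$$

Partial fractions in (21) give, with $q_0^\pm=0$,

$$\begin{aligned}
d_k&=\nu\Big\{\frac{b^{(k)}-As_k}{\sqrt{a_1a_2}}+\frac{2\rho}{a_2-a_1}\Big(\frac{q_k^+}{\chi(1-r)}+\frac{\chi q_k^-}{1+r}\Big)\Big\},\\
q^+_{k+1}&=r\big(q_k^++(A-a_1M)\Delta_k\big),\qquad q^-_{k+1}=-r\big(q_k^-+(A-a_2M)\Delta_k\big).
\end{aligned} \tag{24}$$

**COROLLARY 1.1.** *Let $A$ and $M$ be as above, and let every inner solve reduce the $M$-norm of its error by the factor $\delta\in(0,1)$. Then (22) and (24) give*

$$\|g^n-f\|_A\le\frac{2r^n}{1+r^{2n}}\|f\|_A,\qquad r=\frac{\chi\sqrt\kappa-1}{\chi\sqrt\kappa+1}.$$

*Proof.* By (3), $(1+r)/(1-r)=\chi\sqrt\kappa$. Apply Theorem 1. ∎

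This is the Chebyshev bound with $\sqrt\kappa$ multiplied by $\chi$. By Theorem 2 the multiplier cannot be reduced.

**Coupled equations.** We now turn to the second problem in [14]. Let

$$A=\begin{bmatrix}A_1&B\\B^T&A_2\end{bmatrix},\qquad\|A_1^{-1/2}BA_2^{-1/2}\|_2\le\beta,\qquad0<\beta<1, \tag{25}$$

with $A_1$, $A_2$ symmetric positive definite. A solve on block $i$ returns $A_i^{-1}d$ with relative error at most $\delta_i\in(0,1)$ in the $A_i$-norm.

An *alternating process* performs sweeps, each consisting of a solve on block 1 followed by a solve on block 2. If $\mathcal P_i$ is the span of the results so far on block $i$, the right-hand sides are taken from

$$\operatorname{span}\{b_1\}+A_1\mathcal P_1+B\mathcal P_2\qquad\text{and}\qquad\operatorname{span}\{b_2\}+B^T\mathcal P_1+A_2\mathcal P_2,$$

respectively. The final result lies in $\mathcal P_1\times\mathcal P_2$. Block SOR with inner iterations is such a process.

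**THEOREM 3.** *Let $r$ be the unique root in $(\max\delta_i,1)$ of*

$$\frac{\beta^2(1+r)^2}{4r}=\theta_1\theta_2,\qquad\theta_i=\frac{(r-\delta_i)(1-r\delta_i)}{r(1-\delta_i)^2}. \tag{26}$$

*For the class (25) with these inner solves, the least worst-case relative error in the $A$-norm of an alternating process after $n$ sweeps lies between $c_1r^n$ and $c_2r^n$. The constants $c_1,c_2>0$ depend only on $\beta,\delta_1,\delta_2$.*

*Proof.* We have $\theta_i=1-\delta_i(1-r)^2/(r(1-\delta_i)^2)$. On the stated interval $0<\theta_i<1$, the right side of (26) increases from 0 to 1, and the left side decreases to $\beta^2$. So the root exists and is unique.

*Upper bound.* Use the inner product of $M=\operatorname{diag}(A_1,A_2)$. The matrix $J=A_1^{-1}B$ has norm at most $\beta$ and adjoint $J^*=A_2^{-1}B^T$. On block $i$ define $\gamma_i,x^i,t^i$ by (14) and (15), with $\delta_i$ and the present $r$. Put

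$$m_i=\theta_i\frac{1-\delta_i}{1+\delta_i},\qquad L_i=m_i\Big(\frac{1+w}{1-w}-\frac{1+\delta_iw}{1-\delta_iw}\Big).$$

On the circle, $m_i(1+\delta_iw)/(1-\delta_iw)$ has real part $\gamma_i$. Also $[\frac{1+w}{1-w}x,x]=\|x(1)\|^2$ for regular $x$. Hence (16) gives

$$[x^i+t^i+L_ix^i,x^i]\ge m_i\|x^i(1)\|^2.$$

Define $E=(E^1,E^2)$ by

$$E^1=\frac{x^1+t^1+L_1x^1}{m_1}+\frac{2wJx^2}{\beta(1-w)},\qquad E^2=\frac{x^2+t^2+L_2x^2}{m_2}+\frac{2J^*x^1}{\beta(1-w)}.$$

The coupling terms contribute $(2/\beta)(Jx^2(1),x^1(1))\ge-2\|x^1(1)\|\,\|x^2(1)\|$ to $[E,x]$. Thus $[E,x]\ge0$.

Since $1+L_i(r)=m_i(1+r)/((1-r)\theta_i)$, we have $E(r)=Gx(r)$, where

$$G=\frac{1+r}{1-r}\begin{bmatrix}\theta_1^{-1}I&\dfrac{2r}{\beta(1+r)}J\\[2mm]\dfrac2{\beta(1+r)}J^*&\theta_2^{-1}I\end{bmatrix}.$$

Here $(Gy,y)\ge\sum_i(\theta_i^{-1}-1)\|y_i\|^2$. So $|\cdot|_G$ is equivalent to the $A$-norm, with constants depending only on $\beta,\delta_1,\delta_2$. By (26), the four positive scalar multipliers in $G$ form a matrix of rank one. Hence $G=\Lambda M^{-1}A\Lambda'$, where $\Lambda$ and $\Lambda'$ are positive multiples of the identity on each block.

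At sweep $k$, choose first $u_k^1$ and then $u_k^2$ so that $E_k=(1-r^2)r^k\Lambda M^{-1}b$. As in Theorem 1 this is explicit, because $L_i(0)=0$ and $E^1_k$ involves $x_j^2$ only for $j<k$. Lemma 3 applies with $\Lambda'^{-1}f$ in place of $f$. Multiplying (13) by $\Lambda'$ gives the required approximation.

*Lower bound.* First take each block to be the space $L^2$ of Theorem 2, with variable $w$, and let $A_i=I$. Let $B$ be multiplication by

$$\phi(w)=\frac{\beta(1-\delta_1)(1-\delta_2)(1+w)}{2(1-\delta_1w)(w-\delta_2)}.$$

Then $\|B\|\le\beta$, the transpose is multiplication by $\phi(1/w)$, and (26) says that $\phi(r)\phi(1/r)=1$. Let the solve on block $i$ apply $F_i^{-1}$, where $F_i=w/(w-\delta_i)$. This is admissible by (5), since $|(1-\delta_i^2)F_i-1|=\delta_i$ on the circle.

With $\mathcal U_k=w^{-k}H^2$ and $\mathcal Z_k^i=(w-\delta_i)\mathcal U_k$, we have

$$F_i\mathcal Z_k^i=\mathcal U_{k-1},\qquad B\mathcal Z_k^2\subset\mathcal U_k,\qquad B^T\mathcal Z_k^1\subset\mathcal U_{k-1}. \tag{27}$$

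Take

$$f_1=-\phi(r)\frac{r-\delta_2}{r-\delta_1}\,\frac{w-\delta_1}{w-r},\qquad f_2=\frac{w-\delta_2}{w-r}.$$

All poles of $b=Af$ inside the disc cancel, so $b_1,b_2\in\mathcal U_0$. Induction with (27) gives $\mathcal P_i\subset\mathcal Z^i_k$ after $k$ sweeps. The result $g$ of $n$ sweeps therefore has no term in $w^{-n-1}$, whereas that coefficient of $f_2$ is $(r-\delta_2)r^n$. Hence $\|g-f\|\ge(r-\delta_2)r^n$, with $f$ independent of $n$.

To obtain matrices, compress block $i$ to the span of $\mathcal U_n\ominus\mathcal Z_0^i$ and the projections of $f_i,b_i$ on $\mathcal Z_0^i$ and on $\mathcal U_n^\perp$. This finite-dimensional space contains $f_i$ and $b_i$. The projection on it maps each subspace between $\mathcal Z_0^i$ and $\mathcal U_n$ into itself. Thus the norm bounds, the equation $Af=b$ and the inclusions in (27) persist. The equality in (27) persists for $1\le k\le n$, because the compressed $F_i$ is nonsingular and the dimensions agree. The same induction now proves the bound. ∎

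As $\delta_1,\delta_2\to0$, equation (26) becomes $\beta^2(1+r)^2=4r$, whose root is Young's optimal SOR factor [17]. For fixed $\delta_i$, with $\chi_i=(1+\delta_i)/(1-\delta_i)$, expansion of (26) gives

$$1-r\sim2\Big(\frac{1-\beta^2}{\chi_1^2+\chi_2^2-1}\Big)^{1/2}\qquad(\beta\to1).$$

The order of magnitude gained by overrelaxation is therefore available at every fixed inner accuracy.

## 5. Estimates of work

We return to the processes of § 2. Let an inner step cost one unit and an outer step $\sigma\ge0$ units. Define

$$k_*=\min_{p\ge1}\frac{p+\sigma}{-\log r(p)}, \tag{28}$$

and let $p_*$ be a minimizing integer. One exists because $r(p)>\rho$.

**THEOREM 4.** *Consider the class of problems defined by (4) and either (i) or (ii), and let $0<\varepsilon<1$. Every two-stage process which guarantees $|g-f|\le\varepsilon|f|$ on this class has worst-case work at least $k_*\log(1/\varepsilon)$. The process of Theorem 1 with $p=p_*$ gives this guarantee with work at most $k_*\log(2/\varepsilon)+p_*+\sigma$.*

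*Proof.* We may assume that the worst-case work is finite, so that Theorem 2 applies. On the problem which it supplies,

$$\sum_k(p_k+\sigma)\ge k_*\sum_k\big(-\log r(p_k)\big)\ge k_*\log(1/\varepsilon).$$

For the upper bound, stop at the first $n$ with $2r(p_*)^n\le\varepsilon$. ∎

Thus varying $p_k$, even adaptively, saves in the worst case at most an amount independent of $\varepsilon$.

**COROLLARY 4.1.** *If only inner steps are counted, as in [14], then $p_*=1$. For any fixed $\mu$ and $\sigma$, the number $p_*$ remains bounded as $\rho\to1$, and*

$$k_*\sim\frac1{1-\rho}\,\min_{p\ge1}\,(p+\sigma)\frac{1+\mu^p}{1-\mu^p}. \tag{29}$$

*Proof.* Put $\ell=-\log\mu$ and $R(p)=-\log r(p)$ for real $p\ge0$. Then $R(0)=0$, and

$$R'(p)=\frac{\ell(1-\rho^2)}{1+\rho^2+2\rho\cosh\ell p}$$

is strictly decreasing. So $R(p)/p$ is strictly decreasing, which proves the first assertion. Next,

$$R(p)=2\operatorname{artanh}\Big(\frac{1-\rho}{1+\rho}\cdot\frac{1-\mu^p}{1+\mu^p}\Big).$$

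Hence $R(p)/(1-\rho)\to(1-\mu^p)/(1+\mu^p)$ uniformly in $p$ as $\rho\to1$. This gives the boundedness of $p_*$ and (29). ∎

The corresponding estimate in [14] is $k'(p)=-p/\log(\rho+\mu^p(1+\rho))$. It requires $p$ to grow like $\log(1/(1-\rho))$, and so exceeds (29) by at least a factor of that order. Table 1 evaluates both formulas, with $\sigma=0$, for the three pairs $(\rho,\mu)$ tabulated in [14]. The pairs are read as contraction bounds, and $p_0$ is the number of inner steps recommended there.

TABLE 1

| $\rho$ | $\mu$ | $p_0$ | $k'(p_0)$ | $p_*$ | $k_*$ |
|---|---|---|---|---|---|
| 0.15 | 0.72 | 7 | 5.3 | 1 | 4.1 |
| 0.34 | 0.94 | 36 | 49.7 | 1 | 32.8 |
| 0.50 | 0.988 | 196 | 440.3 | 1 | 248.5 |

These results concern the worst case over a class, and a variable schedule may still be better for a particular matrix. We have not shown that (18) is attained for every variable schedule, which Theorem 4 does not require. Theorem 3 gives the best alternating process; it does not give the spectral radius of the unmodified SOR iteration of [14]. Our processes also need their regions and contraction factors in advance, and it remains open whether a process without this information can attain (3).
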